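# A Short Proof of Grossberg's Pattern Learning Theorem for Recurrent and Nonrecurrent Networks

Claude

*Autonomous unpublished manuscript*

Grossberg's 1969 limit theorem for a class of nonlinear functional-differential networks is proved by a short elementary argument. The theorem concerns bounded solutions with nonnegative data and signals, driven by a spatial pattern whose intensity satisfies a uniform lower integral bound. It also assumes that a cell whose performance signal has infinite integral has a sampling signal of infinite integral. The relative potentials then converge to the pattern, and the relative associational strengths, where defined, converge as well. Their limit is the pattern at every cell whose sampling signal has infinite integral. The proof applies variation of constants to one linear combination of the potentials, and needs no analysis of oscillations.

**KEY WORDS:** learning; stimulus sampling; functional-differential systems; ratio limit theorems; differential inequalities; recurrent and nonrecurrent networks.

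## 1. INTRODUCTION

Suppose that a pattern of inputs plays on a finite set $I$ of formal neurons, while the cells of a finite set $J$ record it in their synapses. Each cell of $J$ also sends what it has recorded back to $I$, and so disturbs what the others record. Grossberg$^{(1)}$ gave general conditions under which this interference leaves no permanent bias. His theorem covers both the nonrecurrent anatomy $I\cap J=\emptyset$ and the completely recurrent anatomy $I=J$.

The networks obey the equations

$$\dot x_i=A\,x_i+\sum_{k\in J}B_k\,z_{ki}+C_i \tag{1}$$

and

$$\dot z_{ji}=D_j\,z_{ji}+E_j\,x_i, \tag{2}$$

with $i\in I$ and $j\in J$. Here $x_i$ is a potential, $z_{ji}$ an associational strength, and $C_i$ an input. We call $B_j$ the performance signal and $E_j$ the sampling signal of cell $j$. The coefficients $A,B_j,D_j,E_j$ may depend nonlinearly on the entire past of the solution. We fix one solution throughout, and regard them as functions of $t$.

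The theorem belongs to a series that includes earlier results on learning a spatial pattern$^{(2)}$ and later extensions, in particular to networks with arbitrary path weights.$^{(3,4)}$ Its proof in Ref. 1 starts by classifying the oscillations of each relative potential about the largest and smallest relative strengths. It then treats the monotone cases and three nonmonotone cases, which are subdivided in turn. In the hardest of these, a further maximum of relative strengths must be shown to converge before its limit can be identified. I know of no earlier proof of the full theorem that avoids an analysis of this kind. In present terminology the ratios obey a consensus system. However, the consensus theorems of Moreau$^{(5)}$ and of Hendrickx and Tsitsiklis$^{(6)}$ assume bounded and cut-balanced interaction weights, respectively, and neither property is assumed here.

The proof below uses no maxima over cells and no information about sign changes. Since the relative potentials sum to one, it suffices to bound each of them from below. A constant that lies below the lower limit of a relative potential eventually lies below the corresponding relative strength of every persistently sampling cell. Feedback from those cells then has a favorable sign and can be discarded, however large it is. The remaining feedback is integrable, and the input improves the lower bound unless it has already reached the pattern weight.

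Several ingredients come from Grossberg's proof: the estimates (8), the ratio equation (12), the separation of integrable from nonintegrable $B_j$, and the use of condition (4) to gain a fixed amount in a fixed time. Passing an asymptotic bound around a feedback loop is the familiar small-gain idea; see, for example, Sontag.$^{(7)}$ The contribution here is the one-sided inequality (15), which lets these ingredients prove the theorem on their own. Everything needed is proved in Sections 2 and 3. Section 4 records what the same argument gives when the pattern varies in time.

## 2. MAIN THEOREM

Define the totals and ratios

$$x=\sum_{i\in I}x_i,\qquad z_j=\sum_{i\in I}z_{ji},\qquad X_i=\frac{x_i}{x},\qquad y_{ji}=\frac{z_{ji}}{z_j},$$

and write

$$\Phi(t,s)=\exp\int_s^tA(v)\,dv .$$

Under the hypotheses below, $x$ is positive for large $t$, and so is each $z_j$ that does not vanish identically on $[0,\infty)$. If $z_j\equiv0$, the ratios $y_{ji}$ are undefined, here as in Ref. 1, and nothing is asserted about them. This cannot happen when (5) holds.

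### 2.1. Theorem 1 (Grossberg)

*Let $I$ and $J$ be finite, and let $C_i=\theta_iC$, with constants $\theta_i\ge0$ of sum one and with $C$ continuous and nonnegative. Take a solution of Eqs. (1) and (2) on $[0,\infty)$ that has nonnegative initial data, and along which the coefficients are continuous in $t$. Assume the following.*

1. *$B_j\ge0$ and $E_j\ge0$ for every $j$.*

2. *For every $j$,*
$$\int_0^\infty B_j\,dv=\infty\quad\text{implies}\quad\int_0^\infty E_j\,dv=\infty. \tag{3}$$

3. *$\int_0^\infty C\,dv=\infty$.*

4. *There are constants $K_1,K_2>0$ such that*
$$\int_s^t\Phi(t,v)\,C(v)\,dv\ge K_1\qquad\text{whenever } s\ge0 \text{ and } t-s\ge K_2. \tag{4}$$

5. *The solution is bounded.*

*Then $X_i(t)\to\theta_i$ for every $i$, and every $y_{ji}(t)$ has a limit as $t\to\infty$. This limit is $\theta_i$ if*

$$\int_0^\infty E_j\,dv=\infty. \tag{5}$$

This is Theorem 1 of Ref. 1, with the hypotheses numbered as they are there. We have omitted the requirement that $I$ and $J$ be equal or disjoint, and we will not use hypothesis 3.

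Fix a bound $M>0$ for $x$ and all $z_j$. The next proposition contains the two preliminary facts that we need. All lower limits are taken as $t\to\infty$.

### 2.2. Proposition 1

*Assume the hypotheses of Theorem 1.*

*(a) All $x_i$ and $z_{ji}$ are nonnegative, and the totals satisfy*

$$\dot x=Ax+\sum_{k\in J}B_kz_k+C, \tag{6}$$

$$\dot z_j=D_jz_j+E_jx. \tag{7}$$

*Moreover,*

$$x(s)\ge K_1\quad\text{and}\quad\Phi(t,s)\le M/K_1\qquad\text{for } t\ge s\ge K_2. \tag{8}$$

*(b) If $z_j\not\equiv0$, then $z_j>0$ for large $t$, and either $y_{ji}$ converges for every $i$, or*

$$\liminf y_{ji}\ge\liminf X_i\qquad\text{for every } i. \tag{9}$$

*If (5) holds, then $z_j\not\equiv0$ and (9) holds.*

**2.2.1. Proof of Proposition 1.** (a) Along the given solution, Eqs. (1) and (2) form a linear system whose off-diagonal coefficients, inputs, and initial values are nonnegative. On a compact interval, multiplying the unknowns by $e^{\mu t}$ with $\mu$ large makes the diagonal coefficients nonnegative too. The Picard iterates are then nonnegative, and hence so is the solution. Summation over $i$ gives Eqs. (6) and (7).

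By variation of constants, an inequality $\dot u\ge Au+f$ on $[s,t]$ implies

$$u(t)\ge\Phi(t,s)\,u(s)+\int_s^t\Phi(t,v)f(v)\,dv. \tag{10}$$

In particular, Eq. (6) yields

$$M\ge x(t)\ge\Phi(t,s)\,x(s)+\int_s^t\Phi(t,v)\,C(v)\,dv. \tag{11}$$

Taking $s=0$ and using (4) gives the first bound in (8). Dropping the integral in (11) then gives the second.

(b) Since $\dot z_j\ge D_jz_j$, the function $z_j$ stays positive once it is positive. Choose $T\ge K_2$ with $z_j(T)>0$. For $t\ge T$, Eqs. (2) and (7) give

$$\dot y_{ji}=H_j\,(X_i-y_{ji}),\qquad H_j=E_jx/z_j\ge(K_1/M)E_j\ge0. \tag{12}$$

Thus $h(t)=\exp\int_T^tH_j\,dv$ is nondecreasing, and for every constant $\lambda$,

$$\frac{d}{dt}\big[h\,(y_{ji}-\lambda)\big]=\dot h\,(X_i-\lambda). \tag{13}$$

If $h$ is bounded, take $\lambda=0$. Both $h\ge1$ and $hy_{ji}\le h$ are bounded and nondecreasing, so their quotient $y_{ji}$ converges.

If $h\to\infty$, take any $\lambda<\liminf X_i$. Then $h\,(y_{ji}-\lambda)$ is eventually nondecreasing, and hence bounded below. Division by $h$ gives $\liminf y_{ji}\ge\lambda$, which proves (9).

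Finally, suppose that (5) holds. Then $E_jx\not\equiv0$ by (8), so $z_j\not\equiv0$ by Eq. (7). Also $h\to\infty$ by (12), so (9) holds. ∎

## 3. PROOF OF THEOREM 1

Fix $i$ and put $\ell=\liminf X_i\in[0,1]$. We claim that

$$\ell\ge\theta_i. \tag{14}$$

Suppose not, and set

$$\delta=\frac{K_1(\theta_i-\ell)}{3M}>0,\qquad\lambda=\ell-\delta,\qquad u=x_i-\lambda x .$$

Since $\lambda<\ell$, we have $u\ge0$ for large $t$. By Eqs. (1) and (6),

$$\dot u=Au+\sum_{k\in J}B_k\,(z_{ki}-\lambda z_k)+(C_i-\lambda C).$$

If $B_k$ is not integrable on $[0,\infty)$, then (3) and Proposition 1(b) give $\liminf y_{ki}\ge\ell>\lambda$, so the $k$th term of the sum is nonnegative for large $t$. Each remaining term is at least $-MB_k$, because $\lambda\le1$. Let $b$ be $M$ times the sum of the integrable $B_k$. Then $b$ is nonnegative and integrable, and

$$\dot u\ge Au+(\theta_i-\ell)\,C-b\qquad\text{for large } t. \tag{15}$$

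Apply (10) on $[t-K_2,t]$, and discard the nonnegative term containing $u(t-K_2)$. By (4) and (8), for large $t$,

$$u(t)\ge(\theta_i-\ell)K_1-\frac{M}{K_1}\int_{t-K_2}^tb\,dv .$$

The first term on the right equals $3M\delta$, and the second tends to zero. Hence eventually $u\ge2M\delta$, and so

$$X_i=\lambda+u/x\ge\lambda+2\delta=\ell+\delta .$$

This contradicts the definition of $\ell$, and proves (14).

Since $\sum_iX_i=1=\sum_i\theta_i$, the lower bounds (14) also give

$$\limsup X_i\le1-\sum_{m\ne i}\liminf X_m\le\theta_i .$$

Thus $X_i\to\theta_i$. If $j$ satisfies (9), the same reasoning with $\sum_iy_{ji}=1$ gives $y_{ji}\to\theta_i$. By Proposition 1(b), this includes every $j$ that satisfies (5), and the ratios $y_{ji}$ of every other $j$ with $z_j\not\equiv0$ converge. ∎

## 4. SAMPLING OF SPACE-TIME PATTERNS

Grossberg discusses informally, after Corollary 1 of Ref. 1, what is learned when the pattern weights fluctuate within an interval. The proof above gives a precise statement if the weights remain in that interval at all large times.

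### 4.1. Corollary 1

*In Theorem 1, replace the inputs $\theta_iC$ by arbitrary continuous nonnegative inputs $C_i$, put $C=\sum_iC_i$, and keep the other hypotheses. Suppose that, for some $i$ and some constants $0\le\alpha\le\beta\le1$,*

$$\alpha C(t)\le C_i(t)\le\beta C(t)\qquad\text{for all large } t.$$

*Then every limit point of $X_i(t)$ as $t\to\infty$ lies in $[\alpha,\beta]$. The same is true of $y_{ji}(t)$ for each $j$ that satisfies (5).*

**4.1.1. Proof.** The proof of Proposition 1 does not use the form $C_i=\theta_iC$. The proof of (14) uses it only through the inequality $C_i\ge\theta_iC$ for large $t$. With $\alpha$ in place of $\theta_i$, we therefore obtain $\liminf X_i\ge\alpha$. If $j$ satisfies (5), then (9) gives $\liminf y_{ji}\ge\alpha$.

For the upper bounds, merge all cells of $I$ other than $i$ into a single cell. Its potential $x-x_i$ and strengths $z_j-z_{ji}$ obey Eqs. (1) and (2), with the same coefficient functions and with input $C-C_i$. This input is at least $(1-\beta)C$ for large $t$. The lower bounds just proved give $\liminf(1-X_i)\ge1-\beta$ and, under (5), $\liminf(1-y_{ji})\ge1-\beta$. ∎

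## REFERENCES

1. S. Grossberg, "On learning and energy-entropy dependence in recurrent and nonrecurrent signed networks," *J. Stat. Phys.* **1**:319–350 (1969).
2. S. Grossberg, "Some nonlinear networks capable of learning a spatial pattern of arbitrary complexity," *Proc. Natl. Acad. Sci. USA* **59**:368–372 (1968).
3. S. Grossberg, "Pavlovian pattern learning by nonlinear neural networks," *Proc. Natl. Acad. Sci. USA* **68**:828–831 (1971).
4. S. Grossberg, "Pattern learning by functional-differential neural networks with arbitrary path weights," in *Delay and Functional Differential Equations and Their Applications*, K. Schmitt, ed. (Academic Press, New York, 1972).
5. L. Moreau, "Stability of continuous-time distributed consensus algorithms," arXiv:math/0409010 (2004).
6. J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems (extended version)," arXiv:1102.2361 (2011).
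7. E. D. Sontag, "Asymptotic amplitudes and Cauchy gains: A small-gain principle and an application to inhibitory biological feedback," arXiv:math/0112232 (2001).
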